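# A complexity trichotomy for the sum of weighted completion times with unrestricted weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tasks with integer deadlines and weights of either sign must be processed on one machine, without preemption, at minimum total weighted completion time. We classify this problem for every fixed finite set of integer processing times. If the set is contained in $\{1,p\}$, the problem is polynomially solvable. If it consists of two values greater than one, the problem is strongly NP-hard, yet instances with $n$ tasks can be solved in $2^{O(\sqrt n\log n)}$ time. The Exponential Time Hypothesis excludes $2^{o(\sqrt n)}$ time in this case, and $2^{o(n/\log n)}$ time if the set has three or more values. The same classification holds for the release date problem $1|r_j|\sum w_jC_j$. With positive weights only, the deadline problem is polynomial for any two processing times, so the hardness of the middle case is caused by the negative weights.

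*Keywords:* Scheduling; Single machine; Earliness; Task splitting; Computational complexity; Subexponential algorithms

## 1. Introduction

Consider $n$ tasks $T_1,\dots,T_n$ and one machine, available from time zero. Task $T_j$ has a positive integer processing time (or *length*) $p_j$, a positive integer deadline $d_j$ and an integer weight $w_j$ of either sign. Problem $P$ asks for completion times $C_j\in[p_j,d_j]$ such that the intervals $(C_j-p_j,C_j]$ are disjoint and $\sum w_jC_j$ is minimum. A negative weight penalizes earliness, so it may pay to leave the machine idle. We write $P(\Lambda)$ for the case in which all lengths belong to a set $\Lambda$.

The problem is strongly NP-hard (Lenstra et al. [13]). Bard et al. [2] solved it by dynamic programming over subsets of tasks. Dell'Amico, Martello and Vigo [6], building on Posner [16] and Belouadah et al. [3], showed that it becomes easy when tasks may be split freely: it then decomposes according to the signs of the weights. They used the resulting bound in exact algorithms of exponential complexity. Their work suggests three questions. How finely must tasks be split before the problem becomes easy? When can the enumeration of subsets be avoided? Do negative weights make the problem harder?

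For equal lengths, Baptiste [1] gave a polynomial algorithm for $1|r_j|\sum w_jC_j$, which is the mirror image of the negative part of $P$. When tasks have both release dates and deadlines, feasibility is polynomial for lengths $\{1,p\}$ (Sgall [18]) and NP-complete for two non-unit lengths (Elffers and de Weerdt [7]). The latter result needs time windows bounded on both sides, whereas feasibility in $P$ is decided by sorting the deadlines. Heeger et al. [10] and Bringmann et al. [4] treated positive weights with few distinct deadlines. Mnich and van Bevern [15] surveyed questions on bounded processing times for related objectives. To our knowledge, neither $P(\Lambda)$ nor $1|r_j,p_j\in\Lambda|\sum w_jC_j$ has been classified in the literature for a fixed $\Lambda$ with two or more elements.

Our main result follows. ETH denotes the Exponential Time Hypothesis [12], and exponential time bounds omit a factor polynomial in the input size.

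**Theorem 1.** *Fix a finite set $\Lambda$ of positive integers. The following statements hold for $P(\Lambda)$, for its restriction to negative weights, and for $1|r_j,p_j\in\Lambda|\sum w_jC_j$ with positive weights and integer release dates.*

*(a) If $\Lambda\subseteq\{1,p\}$ for some $p$, the problem is polynomially solvable.*

*(b) If $\Lambda=\{p,q\}$ with $1<p<q$, the problem is strongly NP-hard. It can be solved in $2^{O(\sqrt n\log n)}$ time, but not in $2^{o(\sqrt n)}$ time unless ETH fails.*

*(c) If $|\Lambda|\ge3$, the problem is strongly NP-hard. It can be solved in $2^n$ time, but not in $2^{o(n/\log n)}$ time unless ETH fails.*

*The restriction of $P(\Lambda)$ to positive weights is polynomially solvable if $|\Lambda|\le2$, and satisfies (c) otherwise.*

In Section 2 we solve the polynomial cases by submodular minimization and derive a family of splitting bounds. In Section 3 we describe an optimal schedule with two lengths by a planar graph, which gives the subexponential algorithm. This algorithm also solves the problem of [7]. Section 4 obtains all hardness results from one construction.

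We work in reversed time. For an integer $D\ge\max_j d_j$, let $r_j=D-d_j$, $v_j=-w_j$ and $S_j=D-C_j$. Since $\sum w_jC_j=\sum v_jS_j+D\sum w_j$, problem $P$ is equivalent to the following problem $R$: find start times $S_j\in[r_j,D-p_j]$, with no two tasks overlapping, that minimize $\sum v_jS_j$. If all $v_j$ are positive and $D\ge\max r_j+\sum p_j$, the *horizon* $D$ is irrelevant and $R$ is $1|r_j|\sum v_jC_j$.

As in [1], few start times need to be examined. Let

$$\Theta=\Big\{t+\sum_{s\in\Lambda}k_ss:\ t\in\{r_1,\dots,r_n,D\},\ k_s\in\mathbb Z,\ |k_s|\le n\Big\}\cap[0,D].\tag{1}$$

This set has at most $(n+1)(2n+1)^{|\Lambda|}$ elements.

**Lemma 1.** *Every feasible instance of $R$ has an optimal schedule with all start times in $\Theta$.*

**Proof.** For a fixed optimal sequence, the start times solve a linear program over a polytope. Take an optimal vertex. Each maximal run of tasks without idle time contains a task with $S_j=r_j$ or $S_j=D-p_j$, since otherwise the run could be shifted in both directions. The start times of the run therefore lie in $\Theta$. ∎

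Restricting the subset recursion of [2,6] to these times gives the $2^n$ bound of Theorem 1.

## 2. Polynomial cases

We first consider $m$ tasks of equal length, numbered so that $v_1\ge\dots\ge v_m$. Suppose that $m$ *slots* are reserved for them, with integer start times $0\le t_1<\dots<t_m<D$. Let $F(t)$ be the least cost of an assignment of the tasks to these slots that respects the release dates, or $+\infty$ if there is none.

The *priority rule* scans the slots from left to right, and gives each one the unassigned released task of smallest index. Define

$$X(\tau)=|\{h:t_h\le\tau\}|,\qquad A_k(\tau)=|\{j\le k:r_j\le\tau\}|,\qquad Y_k(\tau)=\max_{-1\le u\le\tau}\big(X(u)-A_k(u)\big).$$

**Lemma 2.** *$F(t)$ is finite if and only if each $t_h$ is at least the $h$th smallest release date. In this case the priority rule is optimal, and*

$$F(t)=v_1\sum_ht_h-\sum_{k<m}(v_k-v_{k+1})\sum_{\tau=0}^{D-1}\big(m-k-Y_k(\tau)\big).\tag{2}$$

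**Proof.** The condition is necessary, and when it holds the rule always finds a released task.

For any feasible assignment let $N_k(\tau)=|\{j>k:S_j\le\tau\}|$. The cost equals $v_1\sum t_h-\sum_{k<m}(v_k-v_{k+1})\sum_{j>k}S_j$, which is (2) with $N_k$ in place of $Y_k$. For $u\le\tau$ we have $N_k(\tau)\ge N_k(u)\ge X(u)-A_k(u)$. Hence $N_k(\tau)\ge Y_k(\tau)\ge0$.

It remains to show that the priority rule gives $N_k(\tau)\le Y_k(\tau)$. Suppose $N_k(\tau)>0$, and let $u\le\tau$ be the last start time of a task with index above $k$. All tasks with index at most $k$ that are released by time $u$ have started before $u$. Thus $N_k(\tau)=N_k(u)=X(u)-A_k(u)$. ∎

Let $\wedge$ and $\vee$ denote componentwise minimum and maximum.

**Lemma 3.** *$F(t\wedge t')+F(t\vee t')\le F(t)+F(t')$.*

**Proof.** Assume that the right-hand side is finite. By Lemma 2, so is the left-hand side. The counting functions of $t\wedge t'$ and $t\vee t'$ are $\max(X,X')$ and $\min(X,X')$. The corresponding functions $Y_k$ are, respectively, equal to $\max(Y_k,Y_k')$ and at most $\min(Y_k,Y_k')$. In (2) each $Y_k(\tau)$ has a nonnegative coefficient, and the remaining terms are affine in $t$. ∎

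**Theorem 2.** *Problem $R$ is polynomially solvable, with $p$ and $q$ part of the input, in each of the following cases:*

*(i) all lengths belong to $\{p,q\}$ and $\sum p_j=D$;*

*(ii) all lengths belong to $\{1,p\}$.*

**Proof.** (i) Let there be $m$ tasks of length $p$ and $m'$ of length $q$. The machine is never idle. The slots are therefore determined by a vector $y$ with $0\le y_1\le\dots\le y_m\le m'$, where $y_h$ counts the slots of length $q$ before the $h$th slot of length $p$. The start times of the two kinds of slots are

$$t^p_h=(h-1)p+qy_h,\qquad t^q_l=(l-1)q+p\,|\{h:y_h<l\}|.$$

The map $y\mapsto t^p$ preserves $\wedge$ and $\vee$, and the map $y\mapsto t^q$ interchanges them. By Lemma 3, the total cost $F_p(t^p)+F_q(t^q)$ is submodular in $y$.

The feasibility conditions of Lemma 2 are bounds on single components of $y$. This is clear for $t^p$. For $t^q$, the inequality $|\{h:y_h<l\}|\ge c$ is void if $c\le0$, impossible if $c>m$, and equivalent to $y_c<l$ otherwise.

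Let $\Theta_h$ be the set of values left for $y_h$, and encode $y$ by the set $\{(h,c):c\in\Theta_h,\ c\le y_h\}$. Then $\wedge$ and $\vee$ become intersection and union. The encodings of nondecreasing vectors are described by forced elements, forbidden elements and implications between two elements. A submodular function on a family given in this way (a *ring family*) can be minimized with a number of operations and evaluations polynomial in the size of the ground set (Schrijver [17]).

(ii) We may assume $\sum p_j\le D$. By Lemma 1 start times can be taken integer, so we represent idle time by $D-\sum p_j$ dummy unit tasks with release date and weight zero. This gives case (i) with $q=1$. The dummies may be exponentially many, but they need not be listed, for three reasons.

First, Lemma 1 allows us to restrict $y_h$ to the values with $y_h+(h-1)p\in\Theta$. Second, at most $n$ feasibility conditions involve a nonzero release date, and the others are void. Third, $F_1$ is evaluated by assigning only the real unit tasks to the unit slots. A task with $v_j\ge0$ can be restricted to the first $n$ unit slots that respect its release date, and a task with $v_j<0$ to the last $n$. Indeed, if it is placed elsewhere, one of these slots contains no real task and is at least as good. This leaves an assignment problem of polynomial size. ∎

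If all $w_j$ are positive, an optimal solution to $P$ has no idle time. We can then replace $d_j$ by $\min(d_j,\sum p_i)$ and apply case (i). This proves all polynomial claims of Theorem 1.

Theorem 2 also gives lower bounds for arbitrary instances of $P$. Choose a positive integer $p$, and split each $T_j$ into $\lfloor p_j/p\rfloor$ pieces of length $p$ and $p_j\bmod p$ unit pieces. As in [6,16], a piece of length $p_{ji}$ receives deadline $d_j$ and weight $w_jp_{ji}/p_j$. Let $L_p$ be the optimal value for the pieces plus $\sum_jw_j(p_j^2-\sum_ip_{ji}^2)/(2p_j)$. Up to rounding, $L_1$ is the bound of [6].

**Corollary 1.** *$L_p$ lies between $L_1$ and the optimal value of $P$. It is computable in time polynomial in the input size and the number of pieces.*

**Proof.** With the added constant, a schedule of pieces has value $\sum w_j(\mu_j+p_j/2)$, where $\mu_j$ is the average of the instants at which $T_j$ is processed. This expression does not depend on the splitting, and refining a splitting only enlarges the set of schedules. The time bound follows from Theorem 2(ii). ∎

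## 3. Exact solution for two lengths

In this section all lengths belong to $\{p,q\}$, where $p$ and $q$ are part of the input, and idle time is allowed. We admit a more general objective $\sum f_j(S_j)$, subject to the ordering condition used in [1]:

$$f_i-f_j\ \text{ is nondecreasing whenever } i<j \text{ and } p_i=p_j.\tag{3}$$

Problem $R$ satisfies (3) when the tasks are numbered by nonincreasing $v_j$. We consider only schedules with start times in $\Theta$, and identify tasks with their indices.

**Lemma 4.** *If a feasible schedule exists, there is an optimal one in which, for all $i<j$ with $p_i=p_j$, we have $S_i<S_j$ if and only if $r_i\le S_j$.*

**Proof.** Take the lexicographically smallest optimal vector $(S_1,\dots,S_n)$. If $S_i<S_j$, then $r_i\le S_j$. If $r_i\le S_j<S_i$, interchanging the two tasks is feasible, does not increase the cost by (3), and gives a smaller vector. ∎

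Thus the start time of the task of largest index separates the other tasks of its length by release date. This is the decomposition of Baptiste [1]. With two lengths there are two such decompositions, and they interleave in time. We therefore break both into single steps, which can be assembled in any order.

A *group* is a nonempty set of the form $\{j\le k:p_j=s,\ \rho\le r_j\le\rho'\}$. There are $O(n^3)$ groups. An *event* is a pair $(j,t)$ with $t\in\Theta$ and $r_j\le t\le D-p_j$.

We introduce distinct unit vectors $\mathbf a_J$ for each group $J$, $\mathbf b_e$ and $\mathbf c_e$ for each event $e$, and two more, $\mathbf c_{\rm in}$ and $\mathbf c_{\rm out}$. We set $\mathbf a_\emptyset=\mathbf b_{\rm out}=0$.

**Definition 1.** A *tile* is a vector of one of the following two kinds.

- Let $J$ be a group, $k=\max J$, and $e=(k,t)$ an event. Divide $J\setminus\{k\}$ into the set $J'$ of tasks with $r_j\le t$ and the set $J''$ of the others. Each of these is a group or empty. The *branching tile* $-\mathbf a_J+\mathbf a_{J'}+\mathbf a_{J''}+\mathbf b_e$ has cost $f_k(t)$.
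- Let $e$ be an event or "in", and let $e'$ be an event or "out". If $e=(j,t)$ and $e'=(j',t')$, we require $t+p_j\le t'$. The *linking tile* $-\mathbf c_e+\mathbf c_{e'}-\mathbf b_{e'}$ has cost zero.

Let $J_s$ be the set of all tasks of length $s$, and put $\beta^*=\mathbf c_{\rm out}-\mathbf c_{\rm in}-\mathbf a_{J_p}-\mathbf a_{J_q}$.

**Lemma 5.** *Every multiset of tiles with sum $\beta^*$ defines a feasible schedule of the same cost.*

**Proof.** By the $\mathbf c$-coordinates, the linking tiles form an integer flow of value one in an acyclic digraph. They are therefore a single path from "in" to "out". The events on this path do not overlap, and they respect the release dates and the horizon. By the $\mathbf b$-coordinates, they are exactly the events of the branching tiles, counted with multiplicity.

Now map each $\mathbf a_J$ to the incidence vector of $J$, and all other unit vectors to zero. A branching tile for task $k$ is mapped to minus the incidence vector of $\{k\}$, and $\beta^*$ is mapped to $(-1,\dots,-1)$. Hence every task has exactly one event. ∎

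**Lemma 6.** *The schedule of Lemma 4 is defined by $2n+1$ tiles with sum $\beta^*$. They can be ordered so that every partial sum has $\ell_1$-norm at most $K=\lfloor62\sqrt{2n+1}\rfloor+4$.*

**Proof.** Take the $n+1$ linking tiles that follow the schedule. Starting from $J_p$ and $J_q$, take for each group $J$ the branching tile with event $(k,S_k)$, where $k=\max J$, and continue with $J'$ and $J''$. This gives one branching tile per task.

Apart from the at most four unit vectors in $\beta^*$, each unit vector that occurs does so in exactly two tiles, with opposite signs. Join these two tiles by an edge. The resulting graph consists of a path of linking tiles, at most two binary trees, and one edge from each tree vertex to the path. Its maximum degree is at most four.

We claim that this graph is planar. Draw the path on the horizontal axis, placing the tile that enters event $(k,S_k)$ at $(S_k,0)$ and the last tile further right. Place the branching tile of a task $k\in J_p$ at $(S_k,k)$ and join it vertically to the axis.

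By induction, the subtree of a group $J$, with its vertical edges, can be drawn without crossings in the rectangle $[\min_JS_j,\max_JS_j]\times[0,\max J]$, with its root on the top side. Indeed, by Lemma 4 the rectangles of $J'$ and $J''$ lie strictly to the left and to the right of $S_k$, and both are lower than $k$. Their roots can thus be reached from $(S_k,k)$ by a horizontal segment followed by a vertical one. Drawing the tree of $J_q$ in the same way below the axis proves the claim.

By Lipton and Tarjan [14], the vertices of a planar graph of order $\nu$ can be partitioned into sets $V_0,V_1,V_2$ such that $|V_0|\le2\sqrt{2\nu}$, $|V_1|,|V_2|\le2\nu/3$, and no edge joins $V_1$ to $V_2$. List $V_0$ first, then $V_1$ and $V_2$, each ordered recursively. By induction, the number of edges leaving any initial segment is at most

$$8\sqrt{2\nu}+62\sqrt{2\nu/3}\le62\sqrt\nu .$$

A partial sum of tiles contains only the unit vectors of these edges and those of $\beta^*$. ∎

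The graph depends on the unknown optimal schedule, so we enumerate all possible partial sums. The idea of searching over the separators of an unknown planar solution has been used for geometric problems; see Hwang et al. [11].

**Procedure TILE**

*Step 0.* Let $\mathcal B$ be the set of integer vectors of $\ell_1$-norm at most $K$. Set $g_0(0):=0$, and $g_0(\beta):=+\infty$ for all other $\beta\in\mathcal B$.

*Step 1.* For $h=1,\dots,2n+1$ and each $\beta\in\mathcal B$, set
$$g_h(\beta):=\min\{g_{h-1}(\beta-\theta)+\mathrm{cost}(\theta):\ \theta\text{ a tile},\ \beta-\theta\in\mathcal B\}.$$

*Step 2.* If $g_{2n+1}(\beta^*)$ is finite, return the schedule defined by tiles attaining it. Otherwise report infeasibility.

**Theorem 3.** *For two lengths and polynomially computable costs satisfying (3), procedure TILE finds a best schedule with start times in $\Theta$ in $2^{O(\sqrt n\log n)}$ time. In particular, it solves $P(\{p,q\})$ within this time.*

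**Proof.** Correctness follows from Lemmas 5 and 6, and for $P$ from Lemma 1. Since $|\Theta|=O(n^3)$, the dimension and the number of tiles are polynomial in $n$. Each member of $\mathcal B$ is a sum of at most $K$ signed unit vectors, so $|\mathcal B|=n^{O(\sqrt n)}$. ∎

**Corollary 2.** *For one machine, release dates and two lengths, total tardiness can be minimized in $2^{O(\sqrt n\log n)}$ time. The same bound holds for deciding feasibility under release dates and deadlines.*

**Proof.** Number the tasks by nondecreasing due dates $d_j$. The costs $f_j(t)=\max(0,t+p_j-d_j)$ satisfy (3). With $D=\max r_j+\sum p_j$, a left-shifted optimal schedule has its start times in $\Theta$. All due dates can be met exactly when the optimum is zero. ∎

## 4. Hardness

Fix integers $1\le a<p<q$. In the *three-length case* we use tasks of lengths $a$, $p$ and $q$. In the *two-length case* we set $a=1$ and use only $p$ and $q$. Constants may depend on these three numbers.

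We first express the maximum independent set problem as the minimization of a special quadratic function, and then realize this function as the cost of a schedule.

### 4.1. Stack forms

Two pairs $\{u,u'\}$ and $\{z,z'\}$ of points on a line *cross* if $u<z<u'<z'$.

**Definition 2.** A *stack form* is a function of $x\in\{0,1\}^N$,

$$Q(x)=\sum_uc_ux_u+\sum_{u<N}b_ux_ux_{u+1}-\sum_{\{u,u'\}\in E}c_{uu'}x_ux_{u'},\tag{4}$$

with integer coefficients and all $c_{uu'}>0$. Here $E$ is a perfect matching of $\{1,\dots,N\}$, partitioned into *pages* $E_a,E_p,E_q$, and no two pairs on the same page cross. The form has *two pages* if $E_a=\emptyset$.

**Lemma 7.** *Let $G$ be a simple graph with $m\ge2$ edges, no isolated vertices and independence number $\alpha(G)$. In polynomial time we can construct a stack form with $\min Q=-\alpha(G)$, coefficients of size $O(m)$, and $N=O(m\log m)$. If $G$ is planar, we can obtain two pages and $N=O(m)$.*

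**Proof.** We first construct a subdivision $G'$ of $G$ in which every edge is subdivided at least once. We place its vertices on a line and distribute its edges on pages without crossings. Such layouts are well known (see [8] for three pages), and we include constructions for completeness.

If $G$ is planar, subdivide every edge once and treat each component as follows. In a plane drawing, take the boundary of a thin neighbourhood of a spanning tree. This closed curve crosses each non-tree edge twice, and we subdivide the edge at both points. Deform the curve so that it also touches each other vertex once, approaching it between consecutive edges. Cutting the curve open gives the line, and its inside and outside give two pages. The graph $G'$ has $O(m)$ edges.

For general $G$, use three stacks and $2m$ items, one for each end of each edge, labelled with the number of that edge. Perform the following steps.

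1. For each vertex of $G$, push its items on stack 1 in one step.
2. For each bit of the labels, starting from the least significant, move the items to stack 2 or 3 according to that bit. Then move stack 2, and after it stack 3, back to stack 1. Each move of one item is a step.
3. Each pass was stable, so the two items of each edge are now adjacent. Remove them in one step per edge.

The steps, in order, are the vertices of $G'$. Each stay of an item in a stack is an edge on the page of that stack. Edges on a page do not cross, because stacks are last-in first-out. The graph $G'$ has $O(m\log m)$ edges.

In both cases, replace each vertex of $G'$ by consecutive variables, one per incident edge. List first the edges going left and then those going right, each set in decreasing order of the other end. The edges of $G'$ become a perfect matching $E$, still without crossings on any page.

Choose one subdivision vertex on each edge of $G$, and give its two variables the penalty $xx'$. Give the penalty $x+x'-2xx'$ to every other pair of consecutive variables of one vertex, and to every pair in $E$. All penalties vanish exactly when the variables are copies of the incidence vector of an independent set of $G$.

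Let $Q$ be $2m+1$ times the total penalty, minus the sum of the first variables of the vertices of $G$. A nonzero penalty makes $Q$ positive, so $\min Q=-\alpha(G)$. ∎

### 4.2. The scheduling instance

Let $Q$ be a stack form, with two pages in the two-length case, and put $b_0=b_N=0$. We construct an instance of $R$ with positive weights and no horizon. Heavy *frame tasks* will encode $x$, and lighter *free tasks* will fill the gaps between them.

Separators, blocks with two schedules, and nested pairs of tasks were used by Elffers and de Weerdt [7], who enforce them through time windows. Here they must be enforced by weights, and the two schedules of a block must have equal leading cost.

**Cells**

An interval $[0,D]$ is divided into cells $1,\dots,N$, followed by $17q^2$ walls. A *wall* is a fixed interval of length $q$. A *slider* is an interval of length $2q$ with two possible positions, called states 0 and 1.

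A cell consists of a wall followed by a sequence of *gaps*, with one slider between any two consecutive gaps. A gap has *type* $(\ell_0,\ell_1)$ if its length is $\ell_i$ when all sliders of its cell are in state $i$. The gaps of cell $u$ have the following types, from left to right:

1. $(0,a)$;
2. $(q,q)$, if $b_{u-1}\ne0$;
3. $(s,s)$, if $u$ is matched in $E_s$ with $s\in\{p,q\}$;
4. $(q,q)$ if $b_u<0$, or the three types $(p,0),(q,q),(0,p)$ if $b_u>0$;
5. $(a,0)$.

This determines both positions of each slider. From state 0 to state 1, a slider moves right by $a$. The exceptions are the two sliders inside the triple of item 4, which move left by $p-a$.

The gaps of items 2–4 are called *inner*. If the two sliders next to an inner gap are in different states, its two possible lengths are:

| Type | Lengths in the two mixed states |
|---|---|
| $(q,q)$ | $q-\delta$ and $q+\delta$, where $\delta\in\{a,p-a\}$ |
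| $(p,p)$ | $p-a$ and $p+a$ |
| $(p,0)$ or $(0,p)$ | $a$ and $p-a$ |

In particular, sliders and walls never overlap, whatever their states.

**Slots and wires**

Given $x\in\{0,1\}^N$, put all sliders of cell $u$ in state $x_u$. The nonempty gaps then provide the following *slots*:

- one slot of length $s$ for each gap of type $(s,s)$;
- one slot of length $p$ for each pair of gaps $(p,0),(0,p)$;
- one slot of length $a$ for each pair of gaps $(0,a),(a,0)$, in the three-length case only.

Each slot has an early and a late start time, and their difference is bounded by a constant. The slots of length $a$ and the middle slots of the triples are late when $x_u=0$. All other slots are late when $x_u=1$. For any two slots of equal length, both possible start times of one precede both possible start times of the other.

**Example 1.** Let $(a,p,q)=(1,2,3)$. Take a cell starting at time 0, with $b_{u-1}=0$, $b_u>0$ and $u$ matched in $E_p$. For $x_u=0$ the nonempty gaps are $(9,11]$, $(17,19]$, $(25,28]$ and $(40,41]$. For $x_u=1$ they are $(3,4]$, $(10,12]$, $(24,27]$ and $(33,35]$. The slots of length 2 move right, while the slot of length 3 moves left.

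Each quadratic term of (4) is represented by a *wire*, which is a pair of slots of equal length. A pair in $E_a$ uses the slots of length $a$ of its two cells. A pair in $E_p$ or $E_q$ uses the slots of item 3. A nonzero $b_u$ uses the last slot of length $q$ in cell $u$ and the first one in cell $u+1$.

Wires of equal length do not cross, since the pages have no crossings and wires of the last kind join consecutive slots of length $q$. A slot on no wire is called *single*.

**Free tasks**

Define the *prices*

$$\pi_a=1,\qquad\pi_p=2pq-1,\qquad\pi_q=2q^2 .$$

A free task of length $s$ has weight $v_j=W\pi_s+\omega_j$, where $W$ will be fixed later and $\omega_j$ is its *fine weight*.

Let $B$ be an integer exceeding the absolute values of all coefficients in (4) and polynomially bounded in them. There are fewer than $2N$ wires, and we number them $1,2,\dots$ in the order of their first slots.

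Suppose that wire $i$ represents a coefficient of absolute value $c$, and that the two start times of its second slot differ by $\delta'$. It receives two tasks of its length. One is released at the early time of the first slot and has fine weight $iB$. The other is released at the late time of the first slot and has fine weight $iB+c/\delta'$.

Each single slot receives one task of its length, released at its early time, with fine weight $2NB$. For each length there are thus as many free tasks as slots.

**Frame tasks**

All frame tasks have length $q$. Each wall has one task of weight $M$, released at the start of the wall. A slider $\sigma$ whose positions start at $t$ and $t+\delta$, where $0<\delta<q$, has two tasks:

- task $\sigma'$, with release date $t$ and weight $M(q-\delta)+\gamma_\sigma$;
- task $\sigma''$, with release date $t+\delta$ and weight $M(q+\delta)$.

The numbers $M$ and $\gamma_\sigma$ will also be fixed later.

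### 4.3. Correctness

A schedule is *framed* if each wall task occupies its wall, and the start times $(S_{\sigma'},S_{\sigma''})$ of each slider are $(t,t+q)$ or $(t+\delta+q,t+\delta)$. These two arrangements fill the two positions of the slider, so a framed schedule defines a vector $\xi$ of states.

A framed schedule is *regular* if all sliders of each cell $u$ have the same state $x_u$, and each slot contains a free task of its length.

**Lemma 8.** *Regular schedules exist for every $x$. The least value of $\sum\omega_jS_j$ among them is $Q(x)-\psi(x)$, where $\psi$ is an affine function computable in polynomial time.*

**Proof.** By Lemma 2 we may apply the priority rule to each length. Call a wire *open* if its first slot has been scanned and its second has not. When a slot starts, all tasks attached to earlier slots of that length are released, and none attached to later slots is. We show by induction that the unassigned tasks attached to earlier slots are one task from each open wire.

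A single slot takes its own task, which is heavier than all wire tasks. At the first slot of wire $i$, both tasks of that wire are heavier than all other waiting tasks. If the slot is early it takes the lighter one, because the heavier is not yet released. If it is late it takes the heavier one. At the second slot of wire $i$, this wire has the largest number among the open wires of its length, since they do not cross. The slot therefore takes its remaining task. This completes the induction.

Let the slots of wire $i$ start at $t+\delta y$ and $t'+\delta'z$, where $y,z\in\{0,1\}$ indicate that they are late. The wire contributes

$$iB\,(t+\delta y+t'+\delta'z)+\frac c{\delta'}\big(y(t+\delta)+(1-y)(t'+\delta'z)\big),$$

which is $-cyz$ plus an affine function.

For a term with $b_u>0$ we have $y=1-x_u$ and $z=x_{u+1}$, so the quadratic coefficient is $+c$. For a pair in $E_a$ both variables are complemented, and for every other wire neither is. In these cases the coefficient is $-c$, as (4) requires. ∎

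The *gain* of a free task of length $s$ is $\pi_s(D-S_j)$. Let $\Gamma$ be the total gain of the free tasks.

**Lemma 9.** *There is an affine function $\Phi$, computable in polynomial time, with the following property. In every framed schedule with integer start times, $\Phi(\xi)-\Gamma$ is zero if the schedule is regular, and at least $1/2$ otherwise.*

**Proof.** Let $V(\ell)$ be the largest total price of a collection of tasks, of the lengths in use, with total length at most $\ell$. The price per time unit is $2q$ for length $q$, smaller for length $p$, and at most 1 for length $a$.

For $\ell\in\{0,a,p,q\}$ there is a unique best collection, which we call the *intended content*. It is one task of length $\ell$ if this length is in use, and is empty otherwise.

Let $\ell_{ik}$ be the length of an inner gap when its sliders are in states $i$ and $k$. We claim that

$$V(\ell_{00})+V(\ell_{11})\ge V(\ell_{01})+V(\ell_{10})+1.\tag{5}$$

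All values are integers, so it suffices to check strict inequality without the final 1.

- For type $(q,q)$, the mixed lengths have sum $2q$ and cannot both be filled by tasks of length $q$. Their total price is below $4q^2=2\pi_q$.
- For type $(p,p)$, we have $V(p-a)+V(p+a)\le(p-1)+2q(2p-1)<4pq-2=2\pi_p$.
- For types $(p,0)$ and $(0,p)$, we have $V(a)+V(p-a)\le p<\pi_p$.

Now let $U_g$ be the largest gain obtainable in gap $g$, as a function of the adjacent states. In this maximum we ignore release dates and the numbers of available tasks. Its values are integers and can be found by enumerating a constant number of sequences.

All positions of $g$ lie in an interval $[t_g,t_g+2q]$, and the final walls ensure $D-t_g\ge17q^3$. A content of price $\pi$ satisfies $\pi\le4q^2$, so its gain lies between $(D-t_g)\pi-8q^3$ and $(D-t_g)\pi$. This has two consequences. First, in an end gap, or an inner gap with equal states, the intended content and no other attains $U_g$. Second, for an inner gap, (5) gives

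$$\varepsilon_g:=\tfrac12\big(U_g(0,0)+U_g(1,1)-U_g(0,1)-U_g(1,0)\big)\ge\tfrac12(17q^3-16q^3)\ge\tfrac12 .$$

For an inner gap, let $\varphi_g$ equal $U_g$ in equal states and $U_g+\varepsilon_g$ in mixed states. Then $\varphi_g(0,0)+\varphi_g(1,1)=\varphi_g(0,1)+\varphi_g(1,0)$, so $\varphi_g$ is affine. For an end gap let $\varphi_g=U_g$, which depends on one state only. Put $\Phi=\sum_g\varphi_g$.

In a framed schedule, each free task either lies in a gap, or starts at time $D$ or later and has nonpositive gain. Hence $\Gamma\le\Phi(\xi)$. The difference is at least $1/2$ unless all inner gaps have equal states and all gaps have their intended content. In that case the slots use all free tasks, the schedule is regular, and $\Gamma=\Phi(\xi)$. ∎

**Theorem 4.** *From a stack form $Q$ on $N$ variables we can construct, in polynomial time, an instance of $1|r_j,p_j\in\{a,p,q\}|\sum w_jC_j$ whose optimal value is a known increasing affine function of $\min Q$. It has $O(N)$ tasks, positive weights, and integer data polynomially bounded in $N$ and the coefficients of $Q$. If $Q$ has two pages, lengths $p$ and $q$ suffice.*

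**Proof.** Let $Z_1$ be the coefficient of $M$ in the objective $\sum v_jS_j$. A slider contributes $(q-\delta)S_{\sigma'}+(q+\delta)S_{\sigma''}$ to it. In either order of its two tasks this is at least $2qt+q(q+\delta)$, with equality exactly in the two framed arrangements. The contribution of a wall task is least exactly in its wall. Thus the framed schedules are precisely the minimizers of $Z_1$.

Regard $\psi$ as a function of $\xi$, by reading $x_u$ from the first slider of cell $u$. In a framed schedule $S_{\sigma'}$ is an affine function of the state of $\sigma$, with slope $\pm(q+\delta)$. For any $W$ we can therefore choose the $\gamma_\sigma$ so that $\sum\gamma_\sigma S_{\sigma'}$ equals $W\Phi(\xi)+\psi(\xi)$ up to a constant. The objective of a framed schedule is then a constant plus

$$W\big(\Phi(\xi)-\Gamma\big)+\Big(\psi(\xi)+\sum\omega_jS_j\Big).\tag{6}$$

Let $\psi_u$ be the linear coefficients of $\psi$. Choose $W$, then the $\gamma_\sigma$, and then $M$, taking for $W$ and $M$ the least integers such that

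$$W>2\Big(\sum_u|\psi_u|+2D\sum_{j\text{ free}}|\omega_j|\Big),\qquad M>2D\Big(\sum_\sigma|\gamma_\sigma|+\sum_{j\text{ free}}|v_j|\Big).$$

All weights are positive. An optimal schedule therefore has no avoidable idle time, and its start times are integers in $[0,2D]$.

If it were not framed, its term $MZ_1$ would exceed that of a regular schedule by at least $M$, which the other terms cannot offset. If it were framed but not regular, the first term of (6) would be at least $W/2$ by Lemma 9, which the second cannot offset. It is thus regular, and by Lemmas 8 and 9 the optimal value of (6) is $\min Q$. The additive constant is found by evaluating the best regular schedule for $x=0$.

Each cell contributes a bounded number of tasks, so $n$ and $D$ are $O(N)$. All weights are polynomially bounded, and their denominators are bounded by a constant. Multiplying by a common denominator makes them integers. ∎

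**Proof of Theorem 1.** The algorithms have been given in Sections 1–3.

Maximum independent set is NP-hard on planar graphs [9]. Under ETH it cannot be solved in $2^{o(m)}$ time on graphs with $m$ edges, nor in $2^{o(\sqrt m)}$ time on planar graphs (see [12] and [5, Chapter 14]). Lemma 7 and Theorem 4 transform a planar graph into $n=O(m)$ tasks of any two given non-unit lengths. They transform an arbitrary graph into $n=O(m\log m)$ tasks of any three given lengths, and then $n/\log n=O(m)$.

This proves the hardness claims in (b) and (c) for the release date problem. Reversing time with horizon $2D$ gives them for $P$ with negative weights, and hence with unrestricted weights.

In the three-length case a regular schedule fills $[0,D]$, so we may impose horizon $D$ without changing the optimum. Every feasible schedule then satisfies $\sum p_jS_j=(D^2-\sum p_j^2)/2$. Replacing $v_j$ by $v_j-\lambda p_j$, with $\lambda=1+\max v_j$, changes the objective by a constant and makes every $w_j=-v_j$ positive. This proves (c) for positive weights. ∎

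The split problem of [6] decomposes by the signs of the weights. Without splitting, the problem can be hard even though the tasks of each sign form an easy instance.

**Corollary 3.** *For fixed $1<p<q$, problem $P$ is strongly NP-hard when all tasks of positive weight have length $p$ and all tasks of negative weight have length $q$.*

**Proof.** Modify the two-length instance as follows. Impose horizon $D$, subtract $3NB$ from the fine weights of the tasks of length $p$, and give each free task the weight $v_j=\omega_j$. Define the gain of a free task to be its price.

The subtraction changes the cost of a regular schedule by an affine function of $x$, so Lemma 8 still holds. The horizon forces all free tasks into gaps, and $U_g$ is now the value of $V$ at the length of $g$. Lemma 9 therefore follows directly from (5) and the uniqueness of the intended content.

Since $\Gamma$ is constant, (6) remains valid. By Lemma 1 we may take integer start times, and the rest of the proof of Theorem 4 applies. Finally, $v_j<0$ for the tasks of length $p$ and $v_j>0$ for those of length $q$. ∎

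## 5. Conclusion

For a fixed set of processing times, problem $P$ falls into one of three classes. It is polynomial when the lengths, together with the unit of idle time, take at most two values. Two non-unit lengths make it NP-hard, but optimal schedules keep a planar structure that permits subexponential time. With three lengths, ETH implies that the exponent of the subset recursion cannot be improved by more than a logarithmic factor. Unless P = NP, the subsets of $\{1,p\}$ are thus the only fixed sets of piece lengths for which every split problem with unrestricted weights can be solved in polynomial time.

In both hard classes, a logarithmic factor in the exponent still separates the upper and lower bounds. The constant in procedure TILE is large, and we have not tested this procedure or the bounds $L_p$ computationally.

## References

[1] P. Baptiste, Scheduling equal-length jobs on identical parallel machines, Discrete Appl. Math. 103 (2000) 21–32.

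[2] J.F. Bard, K. Venkatraman and T.A. Feo, Single machine scheduling with flow time and earliness penalties, J. Global Optim. 3 (1993) 289–309.

[3] H. Belouadah, M.E. Posner and C.N. Potts, Scheduling with release dates on a single machine to minimize total weighted completion time, Discrete Appl. Math. 36 (1992) 213–231.

[4] K. Bringmann, A. Dürr and K. Węgrzycki, Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling, arXiv:2603.12999 (2026).

[5] M. Cygan, F.V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk and S. Saurabh, Parameterized Algorithms (Springer, Cham, 2015).

[6] M. Dell'Amico, S. Martello and D. Vigo, Minimizing the sum of weighted completion times with unrestricted weights, Discrete Appl. Math. 63 (1995) 25–41.

[7] J. Elffers and M. de Weerdt, Scheduling with two non-unit job lengths is NP-complete, arXiv:1412.3095.

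[8] H. Enomoto and M.S. Miyauchi, Embedding graphs into a three page book with $O(m\log n)$ crossings of edges over the spine, SIAM J. Discrete Math. 12 (1999) 337–341.

[9] M.R. Garey, D.S. Johnson and L. Stockmeyer, Some simplified NP-complete graph problems, Theoret. Comput. Sci. 1 (1976) 237–267.

[10] K. Heeger, D. Hermelin and D. Shabtay, Single machine scheduling with few deadlines, in: Proc. IPEC 2023, LIPIcs 285, Article 24.

[11] R.Z. Hwang, R.C. Chang and R.C.T. Lee, The searching over separators strategy to solve some NP-hard problems in subexponential time, Algorithmica 9 (1993) 398–423.

[12] R. Impagliazzo, R. Paturi and F. Zane, Which problems have strongly exponential complexity?, J. Comput. System Sci. 63 (2001) 512–530.

[13] J.K. Lenstra, A.H.G. Rinnooy Kan and P. Brucker, Complexity of machine scheduling problems, Ann. Discrete Math. 1 (1977) 343–362.

[14] R.J. Lipton and R.E. Tarjan, A separator theorem for planar graphs, SIAM J. Appl. Math. 36 (1979) 177–189.

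[15] M. Mnich and R. van Bevern, Parameterized complexity of machine scheduling: 15 open problems, Comput. Oper. Res. 100 (2018) 254–261.

[16] M.E. Posner, Minimizing weighted completion times with deadlines, Oper. Res. 33 (1985) 562–574.

[17] A. Schrijver, A combinatorial algorithm minimizing submodular functions in strongly polynomial time, J. Combin. Theory Ser. B 80 (2000) 346–355.

[18] J. Sgall, Open problems in throughput scheduling, in: Proc. ESA 2012, Lecture Notes in Computer Science 7501 (Springer, Berlin, 2012) 2–11.
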